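# A Short Proof That Confounding Makes Causal Mechanisms Dependent, and When It Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Unconfoundedness cannot be checked in a single observational study, but it can be falsified with data from several environments. The main theorem of Karlsson and Krijthe (2025) says that, in a linear Gaussian model, the treatment and outcome regression coefficients are dependent across environments exactly when there is an unmeasured confounder. We show that this statement is false as written, and we give a short proof of a corrected version. The proof uses one Gaussian projection and one conditional second moment. It gives the claimed equivalence for independently drawn parameters with finite variances, outside two explicit cases, each of which contains a counterexample. A separate argument lists all exceptions when the parameters are sub-Gaussian.

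## 1 Introduction

Estimates of treatment effects from observational data usually rest on the assumption that every confounder has been measured. With data from several environments, the principle of independent causal mechanisms (Peters et al., 2017) offers a way to challenge this assumption. In each environment, regress the treatment on the covariates to obtain coefficients $\omega$, and regress the outcome on both to obtain coefficients $\gamma$. Then test
$$H_0:\ \omega \text{ and } \gamma \text{ are independent}$$
under a random draw of the environment.

Karlsson and Krijthe (2025, Theorem 4.5; Theorem 4.4 in the first arXiv version) support this strategy with the following claim about a linear Gaussian model. Suppose that some treatment coefficient, or the mean of an unmeasured covariate $U$, varies across environments. Then $H_0$ is false if and only if $U$ is a confounder.

Their proof computes $\omega$ and $\gamma$ through three lemmas. It then concludes that the two are dependent because they involve a common random parameter. That last inference is not valid.

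**Contributions.** The claim cannot be proved as written, because the examples below satisfy its hypotheses and violate its conclusion. We replace the three lemmas by one identity (Lemma 4.1). Squaring this identity and comparing the coefficients of a quadratic proves the corrected equivalence (Theorem 4.2). The direction "no confounding implies $H_0$" is obtained at full strength. For the other direction we assume finite variances and exclude two explicit cases. Theorem 4.3, which the short proof does not use, settles the excluded cases for sub-Gaussian parameters.

In both examples, $A=\alpha_0+cU+\varepsilon_A$ and $Y=U+\varepsilon_Y$. Here $U\sim N(\mu,1)$, the noises are independent standard normals, and $c\ne0$, so $U$ is a confounder in every environment.

**Example 1.** Let $\alpha_0=\mu=0$, and draw $c$ uniformly from $[1,2]$. Then $\omega=0$ in every environment, so $H_0$ is true.

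**Example 2.** Let $c=1$, and draw $\alpha_0$ and $\mu$ independently from $N(0,1)$. Within an environment, $A$ has mean $\mu+\alpha_0$, and the regression of $Y$ on $A$ is $(\mu-\alpha_0)/2+A/2$. Both intercepts vary, but they are jointly normal and uncorrelated. Again $H_0$ is true.

## 2 Related Works

Dependence between observed mechanisms has been used as a sign of confounding by Janzing and Schölkopf (2018), Mameche et al. (2024), and Reddy and Balasubramanian (2024). Nanavati et al. (2026) show, for generic parameters in analytic families, which observed conditionals change when a latent mechanism changes. Such a result does not decide $H_0$, since both regressions change in Example 2.

The closest work is Karlsson and Krijthe (2025), to whom the model, the hypothesis $H_0$ and the formula for the coefficients are due. We know of no other proof or correction of their theorem. In earlier work, Karlsson and Krijthe (2023) prove a graphical analogue under faithfulness and discuss failures of faithfulness in their Appendix D. As we recall it, the example there uses the same cancellation of variances as Example 2, and we claim no novelty for that cancellation.

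Our tools are classical. Lemma 4.1 is the control-function form of omitted-variable bias (see Wooldridge, 2015). Arguments from constant conditional moments are standard in characterization problems (Kagan et al., 1973). Theorem 4.3 is related to the characterizations of the normal law by Kac (1939) and of the gamma law by Lukacs (1955). Its proof borrows the use of Hadamard's theorem from Cramér (1936).

## 3 Setup

### 3.1 Notation & data structure

We omit the index of the environment. Within an environment, the treatment $A$ and the potential outcomes $Y^a$ satisfy
$$
\begin{aligned}
A&=\alpha_0+\alpha_1X+cU+\varepsilon_A,\\
Y^a&=g(X,a)+(b+da)U+\varepsilon_Y,\qquad g(x,a)=\beta^\top[1,x,a,ax]^\top .
\end{aligned}\tag{1}
$$
We observe $X$, $A$ and $Y=Y^A$. The variables $X,U,\varepsilon_A,\varepsilon_Y$ are independent. The covariate $X$ has any non-degenerate law, $U\sim N(\mu,\sigma_U^2)$, and the noises are centered normals with variances $\sigma_A^2$ and $\sigma_Y^2$. All three variances are positive.

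This is the model of Karlsson and Krijthe (2025), who write $(\alpha^{(0)},\alpha^{(X)},\alpha^{(U)},\beta^{(U)},\beta^{(AU)},\mu^{(U)})$ for our $(\alpha_0,\alpha_1,c,b,d,\mu)$.

The observable parameters are the coefficients of the regression of $A$ on $X$ and of the regression of $Y$ on $(X,A)$:
$$e(x)=\omega_0+\omega_1x,\qquad h(x,a)=\gamma^\top[1,x,a,ax,a^2]^\top .$$
We also put
$$r=\frac{\sigma_A^2}{\sigma_U^2},\qquad k=\frac{c}{c^2+r},\qquad q=k(1-kc).$$
Note that $0\le kc<1$, and that $k$ and $q$ have the sign of $c$.

### 3.2 Assumptions on environment changes

The parameters are drawn i.i.d. across environments, and $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to this draw. A quantity is *fixed* if it is almost surely constant. Otherwise it *varies*.

**Assumption 3.1.** The blocks $\alpha=(\alpha_0,\alpha_1)$, $\beta$, $(b,d)$, $\mu$ and $(c,r)$ are mutually independent. The causal graph is shared by all environments, so each of the events $\{c=0\}$ and $\{b=d=0\}$ has probability zero or one.

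We call $U$ a *confounder* if both events have probability zero.

The original assumption names only $\alpha$ and $\beta$. The original proof treats the other parameters as independent too, when it infers independence from the absence of shared parameters. Assumption 3.1 makes this reading explicit, and Section 5 shows what goes wrong under weaker ones.

**Assumption 3.2.** The parameters $\alpha,\beta,b,d,\mu,c$ and $k$ have finite variances.

Since $|k|\le\sigma_U/(2\sigma_A)$, the condition on $k$ holds whenever this ratio has finite variance. Assumption 3.2 is absent from the original theorem, although the test built on that theorem uses the covariance of $\omega$ and $\gamma$.

## 4 A short route to the falsification theorem

### 4.1 One identity for the observable parameters

A single formula covers the confounded and unconfounded cases (see Appendix A.1 for the proof).

**Lemma 4.1.** *In model (1), we have $\omega=(\alpha_0+c\mu,\ \alpha_1)$ and*
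$$h(x,a)=g(x,a)+(b+da)\,m(x,a),\qquad m(x,a)=\mu+k(a-\omega_0-\omega_1x).\tag{2}$$

Here $m$ is the regression of $U$ on $(X,A)$. Multiplying out (2) recovers Lemma 4.4 of Karlsson and Krijthe (2025), but the argument is shorter if the product is left intact.

### 4.2 Unmeasured confounding leads to mechanism dependencies

We can now state the corrected theorem (see Appendix A.2 for the proof).

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, and let at least one of $\alpha_0,\alpha_1,c,\mu$ vary. Exclude the following two cases.*

- *(E1) Of these four parameters only $c$ varies, and $\mu=0$.*
- *(E2) The slope $\alpha_1$ is fixed, $\mu$ varies, and*
$$\mathbb E[k^2]\operatorname{Var}(\alpha_0)=\operatorname{Cov}(q\mu,\,c\mu).\tag{3}$$

*Then $H_0$ is false if and only if $U$ is a confounder. The "only if" direction needs Assumption 3.1 alone.*

Example 1 belongs to (E1) and Example 2 to (E2), so neither exclusion can be removed.

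Case (E2) is a numerical coincidence. The right side of (3) equals
$$\mathbb E[qc]\operatorname{Var}(\mu)+\operatorname{Cov}(q,c)\,(\mathbb E\mu)^2,$$
and $\mathbb E[qc]>0$ under confounding. Given $\mathbb E\mu$ and the laws of the other parameters, (3) therefore holds for at most one value of $\operatorname{Var}(\mu)$. That value is zero if $\alpha_0$ and $c$ are fixed.

In particular, under our assumptions the original equivalence holds without exception in each of these settings:

- $\alpha_1$ varies;
- $\mu$ is fixed and non-zero;
- of the four parameters, only $\alpha_0$ or only $\mu$ varies.

They include the simulations that Karlsson and Krijthe (2025, Appendix D.2) use to check their theorem.

### 4.3 The exceptions under light tails

Call a variable $W$ *sub-Gaussian* if $\mathbb E e^{\delta W^2}<\infty$ for some $\delta>0$. Call a variable or vector *symmetric* if it has the same law as its negative. For sub-Gaussian parameters the exceptions can be listed exactly (see Appendix B for the proof).

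**Theorem 4.3.** *Let Assumption 3.1 hold, let $U$ be a confounder, and let every parameter in Assumption 3.2 be sub-Gaussian. Then $H_0$ is true if and only if $\omega$ is fixed or all of the following hold:*

1. *$\alpha_1$, $|c|$ and $r$ are fixed;*
2. *$\alpha_0$ and $c\mu$ are normal, with $c^2\operatorname{Var}(\alpha_0)=r\operatorname{Var}(c\mu)>0$;*
3. *$c$ is fixed, or $\mu$ is symmetric, or $(b,d)$ is symmetric.*

Apart from changes in the sign of $c$, Examples 1 and 2 thus show the only two ways in which the original claim fails for such parameters. For bounded parameters, (E1) is the sole exception.

## 5 Discussion

The proof squares $h$ because first moments can miss the dependence. If $\mathbb Eb=\mathbb Ed=0$, then (2) gives $\mathbb E[h\mid\omega]=\mathbb Eg$. In that case $\operatorname{Cov}(\omega,\gamma)=0$ even when $H_0$ is false, which is a limitation of tests based on this covariance.

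Independence of $\alpha$ and $\beta$ alone would give neither direction of the theorem. If $c=0$, $g=0$, $(b,d)=(1,0)$ and $\mu=\alpha_0$ varies, then $H_0$ fails without confounding. Conversely, let $\alpha_1$ and $b$ be independent fair signs, with $c=r=1$, $\alpha_0=\mu=d=0$ and $g(x,a)=-ba/2$. Then $h(x,a)=-b\alpha_1x/2$ is independent of $\omega$ despite confounding.

We do not treat the "if" direction for parameters with infinite variance, and we do not classify (E2) beyond sub-Gaussian tails. Further exceptions do occur there. Take $\alpha=0$, $c$ uniform on $(0,1)$, $r=c(1-c)$ and $\mu\sim\mathrm{Gamma}(2,1)$. Then $k=1$, $\omega_0=c\mu$ and $m(x,a)=a+(1-c)\mu$. The variables $c\mu$ and $(1-c)\mu$ are independent exponentials, so $H_0$ is true.

The other theorem of Karlsson and Krijthe (2025, Theorem 4.3), that $H_0$ holds for general features under unconfoundedness, is unaffected. There $\omega$ and $\gamma$ are fixed linear images of the independent vectors $\alpha$ and $\beta$.

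## 6 Conclusion

The link between confounding and dependent mechanisms follows from one regression identity and its conditional second moment. The same calculation locates the exceptions. Under independent mechanisms, a failure of $H_0$ still proves confounding, but the truth of $H_0$ does not always rule it out.

## References

Billingsley, P. *Probability and Measure*. Wiley, 3rd edition, 1995.

Cramér, H. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41:405–414, 1936.

Janzing, D. and Schölkopf, B. Detecting confounding in multivariate linear models via spectral analysis. *Journal of Causal Inference*, 6(1):20170013, 2018.

Kac, M. On a characterization of the normal distribution. *American Journal of Mathematics*, 61:726–728, 1939.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

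Karlsson, R. and Krijthe, J. H. Detecting hidden confounding in observational data using multiple environments. *Advances in Neural Information Processing Systems*, 36:44280–44309, 2023.

Karlsson, R. and Krijthe, J. H. Falsification of unconfoundedness by testing independence of causal mechanisms. In *International Conference on Machine Learning*, PMLR 267:29128–29147, 2025. arXiv:2502.06231.

Lukacs, E. A characterization of the gamma distribution. *Annals of Mathematical Statistics*, 26(2):319–324, 1955.

Mameche, S., Vreeken, J., and Kaltenpoth, D. Identifying confounding from causal mechanism shifts. In *International Conference on Artificial Intelligence and Statistics*, pp. 4897–4905, 2024.

Nanavati, P., Vreeken, J., and Kaltenpoth, D. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834, 2026.

Peters, J., Janzing, D., and Schölkopf, B. *Elements of Causal Inference*. MIT Press, 2017.

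Reddy, A. G. and Balasubramanian, V. N. Detecting and measuring confounding using causal mechanism shifts. *Advances in Neural Information Processing Systems*, 2024.

Stein, E. M. and Shakarchi, R. *Complex Analysis*. Princeton University Press, 2003.

Wooldridge, J. M. Control function methods in applied econometrics. *Journal of Human Resources*, 50(2):420–445, 2015.

## A Proofs

### A.1 Proof of Lemma 4.1

Work within one environment, and let
$$V=A-(\alpha_0+c\mu)-\alpha_1X=c(U-\mu)+\varepsilon_A .$$
This residual is centered and independent of $X$, which gives $\omega$. By the choice of $k$, the centered, jointly normal variables $V$ and $U-\mu-kV$ are uncorrelated. The pair is independent of $X$, so $U-\mu-kV$ is independent of $(X,V)$ and hence of $(X,A)$. The regression of $U$ on $(X,A)$ is therefore $\mu+kV=m(X,A)$. Substituting in (1) gives (2). ∎

### A.2 Proof of Theorem 4.2

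**Without confounding.** If $b=d=0$, then $h=g$. If $c=0$, then $\omega=\alpha$ and $h=g+(b+da)\mu$. In either case $\omega$ and $\gamma$ are functions of disjoint sets of independent blocks, so $H_0$ is true.

**With confounding.** We assume $H_0$ and deduce (E1) or (E2).

Fix $(x,a)$. The variable $m=(1-kc)\mu+k(a-\alpha_0-\alpha_1x)$ is square-integrable, and $g$, $(b,d)$ and $(m,\omega)$ are independent. By (2),
$$\mathbb E[(h-\mathbb Eg)^2\mid\omega]=\operatorname{Var}(g)+\mathbb E[(b+da)^2]\;\mathbb E[m^2\mid\omega].$$
The left side is fixed by $H_0$, and $\mathbb E[(b+da)^2]>0$ for all but at most one $a$. Hence
$$\mathbb E\big[\big(\mu+k(a-\omega_0-\omega_1x)\big)^2\,\big|\,\omega\big]=Q(x,a),\tag{4}$$
where $Q(x,a)=\mathbb E[m(x,a)^2]$ is non-random. Both sides are quadratics in $(x,a)$ and are determined by finitely many values. So, almost surely, (4) holds for all $(x,a)$ at once.

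The coefficient of $a^2$ in (4) gives $\mathbb E[k^2\mid\omega]=\mathbb E[k^2]>0$. The coefficient of $ax$ is then $-2\omega_1\mathbb E[k^2]$, so $\alpha_1=\omega_1$ is fixed. The derivative in $a$ at $(x,a)=(0,\mathbb E\alpha_0)$ shows that
$$\mathbb E[\,q\mu-k^2(\alpha_0-\mathbb E\alpha_0)\mid\omega\,]\ \text{ is fixed.}\tag{5}$$
The variable inside (5) is thus uncorrelated with $\omega_0=\alpha_0+c\mu$, and this is equation (3). (The products involved are integrable by independence and the bounds $|q|,\,|k^2c|\le|k|$.) If $\mu$ varies, we are in case (E2).

Now let $\mu$ be fixed. By (4), $Q(0,\omega_0)=\mu^2$, so $\omega_0$ takes at most two values. A sum of two independent varying terms takes at least three, so $\alpha_0$ or $c\mu$ is fixed. If $c\mu$ is fixed, then so is $\alpha_0$, by (3). Hence $c$ is the only one of the four parameters that varies.

It remains to rule out $\mu\neq0$. In that case $\omega_0$ determines $c$, and each takes exactly two values. By (5), $\mathbb E[q\mid c]$ is fixed, so the two values of $c$ have the same sign. By (4), the parabola $Q(0,\cdot)$ has slope $2\mu\,\mathbb E[k\mid c]$ at $\omega_0$, and this slope therefore has the same sign at both points. But a parabola has opposite slopes at two points of equal height. Thus $\mu=0$, which is case (E1). ∎

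## B Proof of Theorem 4.3

We use two textbook facts.

- A law on $\mathbb R^n$ whose moment generating function is finite near the origin is determined by its moments (Billingsley, 1995, Theorem 30.1, with the Cramér–Wold device).
- An entire function $f$ with no zeros and with $|f(z)|\le Ce^{C|z|^2}$ is the exponential of a polynomial of degree at most two (Hadamard's theorem; Stein and Shakarchi, 2003, Chapter 5).

Put
$$\epsilon=\operatorname{sgn}c,\quad \kappa=|k|,\quad \rho=kc\in(0,1),\quad M=\mu/k,\quad P=\rho M,\quad R=(\rho-1)M,\quad Z=\alpha_0+R.$$
Then $P=c\mu$, $R=-(r/c^2)P$, $\omega_0=\alpha_0+P$ and $m(x,a)=k(a-Z-\alpha_1x)$.

**Sufficiency.** A fixed $\omega$ is independent of $\gamma$. Under conditions 1 and 2, the variables $\omega_0$ and $Z$ are jointly normal and uncorrelated. Each alternative in condition 3 makes the vector $(\epsilon b,\epsilon d)$ independent of $(\alpha_0,P)$. Since
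$$h(x,a)=g(x,a)+\kappa(\epsilon b+\epsilon da)(a-Z-\alpha_1x),$$
the vector $\gamma$ is independent of $\omega$.

**Necessity.** Suppose that $H_0$ is true and $\omega$ varies. By Theorem 4.2, $\alpha_1$ is fixed and $\mu$ varies.

*Step 1: $\omega_0$ is independent of $(\kappa,Z)$.* Expanding $\mathbb E[h^n\mid\omega]$ by the binomial theorem and inducting on $n$ shows that
$$\mathbb E[(b+da)^n]\;\mathbb E[m(0,a)^n\mid\omega]\ \text{ is fixed for all } n \text{ and } a.\tag{6}$$
For even $n$, the first factor vanishes for at most one $a$. So all conditional moments of $(k,kZ)$ of even total degree are fixed.

Let $\xi$ be an independent fair sign. Then all conditional moments of $(\xi k,\xi kZ)$ given $\omega$ are fixed. This vector has a finite moment generating function near the origin, because $kZ=k\alpha_0-(1-\rho)\mu$. It is therefore independent of $\omega$, and it determines $(\kappa,Z)$.

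In Steps 2–4 we condition on $\kappa$. For almost every value of $\kappa$, the variables $M,P,R$ are sub-Gaussian, $M$ is not almost surely zero, $\omega_0$ still varies, and
$$\omega_0\perp\!\!\!\perp Z,\qquad \alpha_0\perp\!\!\!\perp(P,R),\qquad \rho\perp\!\!\!\perp|M|.$$

*Step 2: $\alpha_0$ is normal or fixed.* For complex $t$ and $u$,
$$\mathbb Ee^{(t+u)\alpha_0}\;\mathbb Ee^{tP+uR}=\mathbb Ee^{t\omega_0}\;\mathbb Ee^{uZ}.$$
If $\mathbb Ee^{z\alpha_0}=0$ for some $z$, then $\mathbb Ee^{t\omega_0}\,\mathbb Ee^{(z-t)Z}=0$ for all $t$. This is impossible, since both factors are entire and neither is identically zero. By Hadamard's theorem, $\alpha_0$ is normal with some variance $v\ge0$. For real $t$ and $u$ it follows that
$$\Lambda(t,u):=\log\mathbb Ee^{tP+uR}=F(t)+G(u)-vtu,$$
where $F$ and $G$ are the cumulant generating functions of $P$ and $R$.

*Step 3: $v>0$.* Otherwise $P$ and $R$ are independent. Then $\operatorname{sgn}M=\operatorname{sgn}P=-\operatorname{sgn}R$ is independent of itself, so it is a non-zero constant. In particular, $M$ is independent of $\rho$.

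Reweighting the distribution in proportion to $e^{tM}=e^{tP}e^{-tR}$ preserves both independences and the law of $\rho$. With $L(t)=\log\mathbb Ee^{tM}$, the vanishing of the reweighted covariance of $P$ and $R$ reads
$$\mathbb E[\rho(1-\rho)]\,L''(t)=\operatorname{Var}(\rho)\,L'(t)^2 .$$
Since $L'$ never vanishes, $1/L'$ is an affine function on $\mathbb R$ with no zero, and so is constant. Then $M$ and $\rho$ are fixed, and so is $\omega_0$. This is a contradiction.

*Step 4: $\rho$ is fixed and $P$ is normal.* Convexity of $\Lambda$ gives $F''(t)G''(u)\ge v^2$ for all $t$ and $u$. With $\lambda=\inf F''/v$, we obtain
$$\lambda>0,\qquad F''\ge\lambda v,\qquad G''\ge v/\lambda .$$
In particular $F'$ is unbounded, so $P$ and $M$ are unbounded. Also, the function $w=\Lambda_t+\lambda\Lambda_u$ is non-decreasing in each argument.

Since $PR\le0$, its mean under the weight $e^{tP+uR}$ satisfies $\Lambda_t\Lambda_u-v\le0$. Thus $|w|\le(1+\lambda)\sqrt v$ wherever $D=\Lambda_t-\Lambda_u$ vanishes. Now $D_t\ge v$ and $D_u\le-v$. From any point we can therefore reach $\{D=0\}$ by raising one coordinate, and also by lowering the other. By monotonicity, the bound on $|w|$ holds everywhere.

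The function $w(t,\lambda t)$ is the derivative of the cumulant generating function of $P+\lambda R$, so this variable is bounded. But
$$|P+\lambda R|=|(1+\lambda)\rho-\lambda|\cdot|M|$$
is a product of independent factors, and the second is unbounded. The first must vanish. Hence $\lambda=\rho/(1-\rho)=c^2/r$ and $w=0$. Differentiating $w$ in $t$ gives $F''=\lambda v$, so $P$ is normal with variance $\lambda v$.

*Step 5: removing the conditioning.* We have shown that $\lambda$ and $\rho$ are functions of $\kappa$, with
$$\operatorname{Var}(\omega_0\mid\kappa)=(1+\lambda)v,\qquad \mathbb E[(\omega_0-\mathbb E\alpha_0)^2\mid\kappa]=v+\rho^2\,\mathbb E[\mu^2]/\kappa^2 .$$
Both left sides are fixed by Step 1. So $\lambda$, $\rho$ and $\kappa$ are fixed, as are $|c|=\rho/\kappa$ and $r=c^2/\lambda$. This proves conditions 1 and 2.

Finally, suppose that $c$ varies and $(b,d)$ is not symmetric. Since the law of $(b,d)$ is determined by its moments, $\mathbb E[(b+da)^n]$ is a non-zero polynomial in $a$ for some odd $n$. By (6), the polynomial $\mathbb E[m(0,a)^n\mid\omega]$ is then fixed. Its coefficient of $a^n$ is $\kappa^n\,\mathbb E[\epsilon\mid\omega]$, so the sign $\epsilon$ is independent of $\omega_0$. It follows that $\alpha_0+|c|\mu$ and $\alpha_0-|c|\mu$ have the same law. Dividing their characteristic functions by that of the normal variable $\alpha_0$ shows that $\mu$ is symmetric. This proves condition 3. ∎
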